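\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator*{\argmin}{argmin}

\title{Best-of-three-worlds Analysis for Linear Bandits with\\ Nonlinear Corruptions: The Optimal Trade-off}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Follow-the-regularized-leader (FTRL) algorithms for linear bandits can adapt to stochastic, corrupted and adversarial environments at once. The existing analyses need the corrupted loss to remain linear in the arm. In this paper we remove that requirement. Consider $K$ arms in dimension $d$ over $T$ rounds, and let $M$ be the unknown total distance of the losses from linear functions. For any $\lambda\ge2$, put $J=1+\ln\ln(1+T)/\ln\lambda$. We give an FTRL algorithm with regret $O(\sqrt{JdT\ln K}+\lambda\sqrt d\,M)$ in the adversarial setting. Its regret in the stochastic setting is $O(Jd\ln K\ln T/\Delta_{\min})$, and corruptions add the usual square-root term and $O(\lambda\sqrt d\,M)$. When $\lambda$ is any fixed positive power of $\ln T$, the factor $J$ is a constant. We also prove that the adversarial bound is tight along the whole trade-off. In particular, the optimal term $O(\sqrt d\,M)$ costs a factor $\Theta(\sqrt{\ln\ln T})$ in the leading term.
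\end{abstract}

\section{Introduction}

In a linear bandit, a learner repeatedly pulls one of $K$ arms in $\mathbb R^d$ and observes a loss whose mean is a linear function of the arm. If this function is the same in all $T$ rounds, the optimal regret grows like $\ln T$ \citep{LS17}. If an adversary may change it, the regret can be kept to $O(\sqrt{dT\ln K})$ \citep{BCK12}. Between the two lies the stochastic environment with a total amount $C$ of corruption. A best-of-three-worlds (BoTW) algorithm performs well in all three environments without being told which one it faces.

\citet{KZL23} showed that follow-the-regularized-leader (FTRL) with the entropy regularizer is such an algorithm. With $\Delta_{\min}$ the minimum gap, their bounds in the adversarial and corrupted settings are
\begin{equation}\label{eq:kong}
O\Big(\sqrt{dT\ln T\ln(KT)}\Big)\quad\text{and}\quad
O\bigg(\frac{d\ln T\ln(KT)}{\Delta_{\min}}+\sqrt{\frac{Cd\ln T\ln(KT)}{\Delta_{\min}}}\bigg).
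\end{equation}
Other works sharpen the logarithmic factors \citep{DWZ23,ITH24} and the dependence on the instance \citep{ZT26}. All of these analyses use an unbiased least squares estimate, so the loss must be exactly linear \emph{after} corruption. This excludes even an attacker who changes the loss of a single arm. \citet{IT23} ask whether their BoTW algorithm tolerates nonlinear errors. The algorithms designed for adversarial losses with nonlinear corruptions \citep{LTWW24,DG26} take a corruption budget as input and come with no logarithmic guarantee. This leads to the following question.

\medskip
\textit{Can an FTRL algorithm keep the BoTW guarantees under an unknown amount of nonlinear corruption, and what is the exact cost of doing so?}
\medskip

We show that it can. Our algorithm pays an additive term $O(\lambda\sqrt d\,M)$, where $M$ counts only the nonlinear part of the corruption and $\lambda\ge2$ is a parameter. When $\lambda$ is an arbitrarily small fixed power of $\ln T$, the remaining terms improve on \eqref{eq:kong} and equal those that \citet{DWZ23} obtain for $M=0$. When $\lambda=2$, the coefficient of $M$ is optimal, and $\ln K$ is multiplied by $\ln\ln T$. We prove that this factor is necessary in the adversarial bound, with a matching lower bound for the intermediate values of $\lambda$ as well. Table~\ref{tab} summarizes the comparison.

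\section{Related Works}

\begin{table}[htb]
\centering\small
\caption{Orders of regret. The last column is the additional regret from nonlinear corruption. Here $\alpha>0$ is any constant, $J=1+\ln\ln(1+T)/\ln\lambda$, and $c^*$ is the constant of \citet{LS17}. The bound of \citet{ZT26} has a further term independent of $T$.}\label{tab}
\renewcommand{\arraystretch}{1.35}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{llll}
\toprule
& Stochastic & Adversarial & Nonlinear corruption\\\midrule
\citet{KZL23} & $d\ln T\ln(KT)/\Delta_{\min}$ & $\sqrt{dT\ln T\ln(KT)}$ & needs $M=0$\\
\citet{DWZ23} & $d\ln K\ln T/\Delta_{\min}$ & $\sqrt{dT\ln K}$ & needs $M=0$\\
\citet{ZT26} & $c^*\ln K\ln T$ & $\sqrt{dT\ln K}$ & needs $M=0$\\
\citet{LTWW24} & & $\widetilde O(d\sqrt T)$ & $\widetilde O(\sqrt d\,M)$, known $M$\\
\citet{DG26} & & $\widetilde O(\sqrt{dT\ln K})$ & $\widetilde O(dM)$, known $M$\\\midrule
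Ours, $\lambda\asymp\ln^\alpha T$ & $d\ln K\ln T/\Delta_{\min}$ & $\sqrt{dT\ln K}$ & $\sqrt d\,M\ln^\alpha T$\\
Ours, any $\lambda\ge2$ & $Jd\ln K\ln T/\Delta_{\min}$ & $\sqrt{JdT\ln K}$ & $\lambda\sqrt d\,M$\\
Our lower bound & & $\sqrt{JdT\ln K}$ & $\lambda\sqrt d\,M$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Linear bandits.}
\citet{LSW20} showed that a uniform approximation error is amplified by about $\sqrt d$, and that a G-optimal design attains this amplification. For a fixed loss vector, \citet{FGMZ20} adapt to an unknown error, and \citet{ZHFG23} obtain gap-dependent regret for errors below roughly $\Delta_{\min}/\sqrt d$. In the corrupted stochastic setting, \citet{LLS19} and \citet{WDZ22} allow nonlinear corruptions and prove polylogarithmic bounds with a term linear in the corruption. \citet{LTWW24} obtain $\widetilde O(d\sqrt T+\sqrt d\,C)$ for both stochastic and adversarial losses. Their algorithms are given the budget, and unknown budgets are discussed separately. \citet{DG26} treat a stronger adversary who corrupts after seeing the pulled arm, again with a known budget.

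\paragraph{Best-of-both-worlds algorithms.}
This line of work began with \citet{BS12}. The self-bounding technique that we use comes from \citet{WL18} and \citet{ZS21}. For linear bandits, \citet{LLWZZ21} gave an algorithm based on statistical tests. FTRL-type algorithms followed in \citet{KZL23}, \citet{IT23}, \citet{DWZ23} and \citet{ITH24}. Most recently, \citet{ZT26} replaced $d/\Delta_{\min}$ by $c^*$ in the leading stochastic term. The guarantees in these papers are proved for linear corruptions.

\section{Preliminaries}

The arm set $D$ spans $\mathbb R^d$ and has $K\ge2$ elements, and the horizon $T\ge3$ is known. In round $t$ the environment uses the history and its own randomness to choose a mean loss $\ell_t:D\to[-1,1]$. At the same time the learner chooses $x_t\in D$. It then observes $Y_t\in[-1,1]$, whose conditional mean is $\ell_t(x_t)$. The regret is
\[
R(T)=\max_{x\in D}R(T,x),\qquad R(T,x)=\E\Big[\sum_{t=1}^T\big(\ell_t(x_t)-\ell_t(x)\big)\Big].
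\]
We do not assume that $\ell_t$ is linear. Its deviation from linearity is measured by
\[
\varepsilon_t=\min_{\theta\in\mathbb R^d}\max_{x\in D}|\ell_t(x)-\inner{x,\theta}|,\qquad M=\E\Big[\sum_{t=1}^T\varepsilon_t\Big].
\]
The usual adversarial linear bandit is the case $M=0$. Stochastic and corrupted environments are handled through the following notion of \citet{ZS21}.

\begin{definition}[Self-bounding constraint]
Let $C\ge0$, and let $\Delta\in[0,2]^D$ vanish at exactly one arm $x^*$. The environment satisfies a $(\Delta,C,T)$ self-bounding constraint if every algorithm has
\[
R(T)\ge\sum_{t=1}^T\sum_{x\in D}\Delta(x)\PP(x_t=x)-C .
\]
We write $\Delta_{\min}=\min_{x\ne x^*}\Delta(x)$.
\end{definition}

A \emph{corrupted stochastic} environment has $\ell_t(x)=\inner{x,\theta}+c_t(x)$. Here $\inner{x,\theta}\in[-1,1]$ has a unique minimizer $x^*$, and $c_t$ is an arbitrary function of the arm. The constraint then holds with $\Delta(x)=\inner{x-x^*,\theta}$ and $C=2\E\sum_t\max_x|c_t(x)|$. In particular, the regret measured on the uncorrupted losses is at most $R(T)+C$. We always have $M\le C/2$, and linear corruptions have $M=0$. A corruption that shifts all arms equally becomes linear once a constant coordinate is appended to the arms.

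For a nonnegative vector $w$ indexed by $D$, let $V(w)=\sum_xw(x)xx^\top$. By the theorem of \citet{KW60}, there is a distribution $\pi$ on $D$, the G-optimal design, with $\norm{x}^2_{V(\pi)^{-1}}\le d$ for all $x\in D$. A linear change of coordinates does not affect $\varepsilon_t$, so the algorithm works in coordinates where
\[
V(\pi)=I\qquad\text{and}\qquad\norm{x}_2^2\le d\quad\text{for all }x\in D.
\]
Given $\lambda\ge2$, we write throughout
\[
k=\ln(eK),\qquad L=\ln(1+T),\qquad J=1+\frac{\ln L}{\ln\lambda},\qquad\kappa=2\lambda\sqrt d .
\]
Unless stated otherwise, $O(\cdot)$ hides absolute constants only.

\section{Algorithm}

Algorithm~\ref{alg} is FTRL mixed with G-optimal exploration. It differs from the algorithm of \citet{KZL23} mainly in the regularizer and the loss estimate.

\begin{algorithm}[htb]
\caption{FTRL for Linear Bandits with Nonlinear Corruptions}\label{alg}
\begin{algorithmic}[1]
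\STATE Input: arm set $D$, G-optimal design $\pi$, horizon $T$, parameter $\lambda\ge2$
\FOR{$t=1,\dots,T$}
\STATE $q_t\in\argmin_{q}\big\{\sum_{s<t}\inner{\hat\ell_s,q}-\beta_t\Psi(q)\big\}$ over distributions $q$ on $D$
\STATE $p_t=(1-\gamma_t)q_t+\gamma_t\pi$, where $\gamma_t=24dk\sqrt{\rho(q_t)}/\beta_t$
\STATE Draw $x_t\sim p_t$ and observe $Y_t$
\STATE For each $x\in D$, solve \eqref{eq:qp} for $a_{t,x}$ and set $\hat\ell_t(x)=a_{t,x}(x_t)Y_t/p_t(x_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

We first define the regularizer. For a distribution $q$ on $D$, let
\[
g_x=q(x)(1-q(x)),\qquad\rho=\rho(q)=\sum_xg_x,\qquad r_x=g_x/\rho .
\]
Thus $\rho$ measures how far $q$ is from a point mass, and the distribution $r$ describes where the remaining uncertainty lies. Let $h(u)=u\ln(e/u)/k$ on $[0,1]$, with $h(0)=0$, and put
\[
N(r)=\frac1TI+\sum_xh(r_x)xx^\top,\qquad
F(r)=1+\sum_xh(r_x)+\frac{\ln\det(TN(r))}{dL}.
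\]
The regularizer in round $t$ is $-\beta_t\Psi$, where
\[
\Psi(q)=\sqrt\rho+\sqrt{\rho F(r)}
\]
and $\Psi=0$ at point masses. Since $r$ has entropy at most $\ln K$, we have $\sum_xh(r_x)\le1$. The AM--GM inequality for the eigenvalues then gives $0\le\ln\det(TN(r))\le dL$. Hence
\begin{equation}\label{eq:range}
1\le F(r)\le3,\qquad0\le\Psi(q)\le3\sqrt{\rho(q)} .
\end{equation}
We show below that $\Psi$ is concave and that $q_t$ has full support.

To estimate the loss of $x$, we write $x$ as a linear combination of arms. Among the combinations whose coefficients have small $\ell_1$ norm, we take the one with the smallest variance bound:
\begin{equation}\label{eq:qp}
\sigma_t(x)=\min_{a\in\mathbb R^D}\bigg\{\sum_y\frac{a(y)^2}{p_t(y)}\ :\ \sum_ya(y)y=x,\ \ \norm a_1\le\kappa,\ \ |a(y)|\le\frac{d\,p_t(y)}{\gamma_t}\text{ for all }y\bigg\}.
\end{equation}
This convex program is feasible by Lemma~\ref{lem:compare}, and $a_{t,x}$ denotes its minimizer.

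\subsection{Theoretical Results}

Our main theorem bounds the regret in all environments. The algorithm knows none of $M$, $C$ and $\Delta_{\min}$.

\begin{theorem}\label{thm:main}
For any $\lambda\ge2$, Algorithm~\ref{alg} with $\beta_t=48dk+\sqrt{Jdkt}$ has the following guarantees.
\begin{itemize}
\item[(i)] In every environment,
\[
R(T)\le O\big(\sqrt{JdT\ln K}\big)+5\lambda\sqrt d\,M .
\]
\item[(ii)] Under a $(\Delta,C,T)$ self-bounding constraint, and so in every corrupted stochastic environment,
\[
R(T)\le O\bigg(\frac{Jd\ln K\ln T}{\Delta_{\min}}+\sqrt{\frac{CJd\ln K\ln T}{\Delta_{\min}}}+\lambda\sqrt d\,M\bigg).
\]
\item[(iii)] Suppose that in every round $\ell_t(x)-\ell_t(x^*)\ge\Delta_{\min}>0$ for all $x\ne x^*$, and $\varepsilon_t\le\Delta_{\min}/(20\lambda\sqrt d)$. Then $R(T)\le O(Jd\ln K\ln T/\Delta_{\min})$, even if $M$ is linear in $T$.
\end{itemize}
\end{theorem}

The next theorem shows that the relation between $\lambda$ and $J$ in part (i) is optimal. It covers the whole range of interest, because $J=O(1)$ once $\lambda\ge\ln T$.

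\begin{theorem}\label{thm:trade}
There are absolute constants $c>0$ and $T_0$ with the following property. For all $T\ge T_0$ and $2\le\lambda\le\ln T$, there is an arm set with $d=O(\ln^2T)$ on which every algorithm has, in some environment,
\[
R(T)\ge c\sqrt{JdT\ln K}+\lambda\sqrt d\,M .
\]
\end{theorem}

The coefficient of $M$ cannot be taken below order $\sqrt d$. Up to a logarithm this is due to \citet{LSW20}, and we record a version without the logarithm.

\begin{theorem}\label{thm:sqrtd}
For every prime $s\ge11$ there is an arm set with $d\le s^2$ and $K=s^6$ such that the following holds. For every $T\ge K$ and every algorithm, some corrupted stochastic environment has
\[
R(T)\ge\sqrt{KT}/4\ge\sqrt d\,M/10 .
\]
Hence any guarantee $R(T)\le R_0+\kappa'M$ with $R_0\le\sqrt{KT}/8$ has $\kappa'\ge\sqrt d/20$.
\end{theorem}

\paragraph{Importance of the results.}
The choice $\lambda=2L^\alpha$ gives $J\le1+1/\alpha$. For $M=0$, Theorem~\ref{thm:main} then improves both bounds in \eqref{eq:kong}, and it continues to hold for every $M$. The choice $\lambda=2$ gives the optimal coefficient of $M$, with $J=O(\ln\ln T)$. One might hope for $O(\sqrt{dT\ln K}+\sqrt d\,M)$, and Theorem~\ref{thm:trade} shows that no algorithm achieves it.

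\citet{KZL23} describe their corruptions as unstructured, but the unbiasedness step in their proof requires linear mean losses. The restriction is essential for \eqref{eq:kong}. On the instances of Theorem~\ref{thm:sqrtd} with $T=K$, both expressions in \eqref{eq:kong} are smaller than the true regret by a power of $d$.

\paragraph{Technical challenge.}
With least squares, the bias at an arm $x$ can be as large as $\varepsilon_t\norm{x}_{V(p_t)^{-1}}$, which is large when $x$ is poorly explored. \citet{LTWW24} cancel this bias with a bonus scaled to the budget. We instead impose $\norm a_1\le\kappa$, which makes the bias $O(\kappa\varepsilon_t)$ at every arm whatever the budget is. The difficulty moves to the variance, since the constrained estimate no longer obeys the trace identity that bounds the average variance by $d$.

The log-determinant in $\Psi$ compensates for this. It changes the size of $\Psi$ by only a constant factor, yet it multiplies the curvature at arm $x$ by
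\begin{equation}\label{eq:b}
b_x=1+\frac{\norm{x}^2_{N(r)^{-1}}}{dL}.
\end{equation}
The key step is that the variance, discounted by these weights, is almost as small as for least squares.

\begin{lemma}[Weighted variance]\label{lem:var}
In every round, with $g$ and $b$ evaluated at $q_t$,
\[
\sum_{x\in D}\frac{g_x\sigma_t(x)}{b_x}\le O(Jd).
\]
\end{lemma}

The proof is in Section~\ref{sec:lemmas}. The factor $\sqrt\rho$ in $\Psi$ then makes both the penalty and the stability proportional to $\sqrt{\rho(q_t)/t}$, much as in Tsallis-INF \citep{ZS21}. A deterministic learning rate therefore suffices.

\paragraph{Comparisons with closest works.}
Log-determinant potentials were used to offset estimation errors by \citet{ZL22} and \citet{LTWW24}. \citet{DG26} weight the entropy by per-arm radii obtained from a log-determinant problem, which is close in spirit to \eqref{eq:b}. Their radii increase over time and their regularizer depends on the budget, while our $\Psi$ is one fixed function. Choosing a loss estimate by optimization is an idea of \citet{LS20}.

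Some earlier guarantees are not implied by ours. The bounds of \citet{LTWW24} and \citet{DG26} hold with high probability, and the latter allow a stronger adversary. For $M=0$, the leading stochastic term of \citet{ZT26} can be much smaller than ours.

\section{Theoretical Analysis}

We derive Theorem~\ref{thm:main} from two lemmas, which are proved in Section~\ref{sec:lemmas}. The lower bounds are proved in Section~\ref{sec:lower}. Write $\rho_t=\rho(q_t)$.

\begin{lemma}[Regret decomposition]\label{lem:dec}
For every $x\in D$,
\[
R(T,x)\le O\bigg(dk+\sqrt{Jdk}\;\E\sum_{t=1}^T\sqrt{\frac{\rho_t}t}\bigg)+5\lambda\sqrt d\;\E\sum_{t=1}^T\varepsilon_t(1-q_t(x)).
\]
\end{lemma}

\begin{lemma}[Relation to the number of sub-optimal pulls]\label{lem:pulls}
Fix $x^*\in D$ and let $Q=\sum_t\PP(x_t\ne x^*)$. Then
\[
\E\sum_{t=1}^T(1-q_t(x^*))\le2Q,\qquad\E\sum_{t=1}^T\sqrt{\rho_t/t}\le2\sqrt{Q(1+\ln T)} .
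\]
\end{lemma}

\paragraph{Regret analysis in the adversarial setting.}
Since $\rho_t\le1$, Lemma~\ref{lem:dec} gives $R(T)\le O(dk+\sqrt{JdkT})+5\lambda\sqrt dM$. If $T\ge dk$, the term $dk$ is absorbed. Otherwise $R(T)\le2T\le2\sqrt{dkT}$. As $k=O(\ln K)$, part (i) follows.

\paragraph{Regret analysis in the stochastic setting with corruptions.}
Let $\Gamma=Jdk\ln T$. By the two lemmas there is an absolute constant $c_1$ with
\[
R(T)\le c_1dk+c_1\sqrt{\Gamma Q}+5\lambda\sqrt d\,M .
\]
We may assume $R(T)\ge0$. The self-bounding constraint gives $Q\le(R(T)+C)/\Delta_{\min}$, so
\[
c_1\sqrt{\Gamma Q}\le\frac{R(T)}2+\frac{c_1^2\Gamma}{2\Delta_{\min}}+c_1\sqrt{\frac{C\Gamma}{\Delta_{\min}}} .
\]
Rearranging and using $\Delta_{\min}\le2$ proves part (ii).

Under the assumptions of part (iii), $R(T)=R(T,x^*)\ge\Delta_{\min}Q$. For $x=x^*$, the last term in Lemma~\ref{lem:dec} is at most $\Delta_{\min}Q/2\le R(T)/2$. Thus $R(T)/2\le c_1dk+c_1\sqrt{\Gamma R(T)/\Delta_{\min}}$, which gives $R(T)\le O(\Gamma/\Delta_{\min})$. \qed

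\subsection{Proof of Useful Lemmas}\label{sec:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:pulls}]
We have $\gamma_t\le1/2$ because $\beta_t\ge48dk$. Hence $1-q_t(x^*)\le2(1-p_t(x^*))$, which gives the first claim. Also $\rho_t=1-\norm{q_t}_2^2\le2(1-q_t(x^*))$, so $\E\sum_t\rho_t\le4Q$. The second claim follows from the Cauchy--Schwarz inequality and $\sum_t1/t\le1+\ln T$.
\end{proof}

For a distribution $q$ with full support and any distribution $q'$, let
\[
\mathcal D(q',q)=\Psi(q)+\inner{\nabla\Psi(q),q'-q}-\Psi(q').
\]
The next proof uses Lemmas~\ref{lem:int} and~\ref{lem:stab}, which are established right after it.

\begin{proof}[Proof of Lemma~\ref{lem:dec}]
Let $G_t(q)=\sum_{s<t}\inner{\hat\ell_s,q}-\beta_t\Psi(q)$ and $m_t=\min_q\{G_t(q)+\inner{\hat\ell_t,q}\}$, and set $m_0=\beta_0=0$. By Lemma~\ref{lem:int}, the minimizer $q_t$ of $G_t$ has full support, so $G_t(q')-G_t(q_t)=\beta_t\mathcal D(q',q_t)$. Therefore
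\[
m_t=G_t(q_t)+\inner{\hat\ell_t,q_t}-Z_t,\qquad Z_t=\max_{q'}\big\{\inner{\hat\ell_t,q_t-q'}-\beta_t\mathcal D(q',q_t)\big\}.
\]
We have $G_t(q_t)\ge m_{t-1}-(\beta_t-\beta_{t-1})\Psi(q_t)$. Evaluating at the point mass $\delta_x$ gives $m_T\le\sum_t\hat\ell_t(x)$. Summing over $t$,
\begin{equation}\label{eq:ftrl}
\sum_t\inner{\hat\ell_t,q_t-\delta_x}\le\sum_tZ_t+\sum_t(\beta_t-\beta_{t-1})\Psi(q_t).
\end{equation}
By \eqref{eq:range}, the last sum is at most $144dk+3\sum_t\sqrt{Jdk\rho_t/t}$.

Let $\E_t$ denote expectation given the history and $\ell_t$, and put $\eta_t=12k\sqrt{\rho_t}/\beta_t$. By \eqref{eq:qp}, every arm $y$ satisfies $|\hat\ell_t(y)|\le d/\gamma_t=1/(2\eta_t)$ and $\E_t\hat\ell_t(y)^2\le\sigma_t(y)$. Lemmas~\ref{lem:stab} and~\ref{lem:var} give
\[
\E_tZ_t\le2\eta_t\sum_y\frac{g_y\sigma_t(y)}{b_y}\le O(\eta_tJd)\le O\big(\sqrt{Jdk\rho_t/t}\big).
\]

Next we bound the bias. Write $\ell_t(y)=\inner{y,\theta_t}+e_t(y)$ with $\norm{e_t}_\infty=\varepsilon_t$. The first two constraints in \eqref{eq:qp} give, for every arm $y$,
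\[
|\E_t\hat\ell_t(y)-\ell_t(y)|=\Big|\sum_{y'}a_{t,y}(y')e_t(y')-e_t(y)\Big|\le(\kappa+1)\varepsilon_t .
\]
Since $\norm{q_t-\delta_x}_1=2(1-q_t(x))$ and $2(\kappa+1)\le5\lambda\sqrt d$,
\[
\inner{\ell_t,p_t-\delta_x}\le2\gamma_t+\E_t\inner{\hat\ell_t,q_t-\delta_x}+5\lambda\sqrt d\,\varepsilon_t(1-q_t(x)).
\]
Finally $\gamma_t\le24\sqrt{dk\rho_t/t}$. Summing over $t$, taking expectations and applying \eqref{eq:ftrl} completes the proof.
\end{proof}

\begin{lemma}[Full support]\label{lem:int}
For $\beta>0$ and $z\in\mathbb R^D$, every distribution that minimizes $\inner{z,q}-\beta\Psi(q)$ has full support.
\end{lemma}

\begin{proof}
A minimizer exists because $\Psi$ is continuous. Suppose $q$ has a zero coordinate, and let $q^\epsilon$ be its mixture with weight $\epsilon$ on the uniform distribution. It suffices to show that $(\Psi(q^\epsilon)-\Psi(q))/\epsilon\to\infty$ as $\epsilon\downarrow0$. Constants in this proof may depend on everything except $\epsilon$.

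If $q$ is a point mass, concavity of $\rho$ gives $\Psi(q^\epsilon)\ge\sqrt{\epsilon/2}$, while $\Psi(q)=0$. Otherwise $\rho(q)>0$, and $\rho$ changes by $O(\epsilon)$. For arms with $q(x)>0$, the value $h(r_x)$ changes by $O(\epsilon)$. For the other arms it increases by $\Theta(\epsilon\ln(1/\epsilon))$. As a function of the vector $(h(r_x))_x$, $F$ has partial derivatives $b_x\in[1,1+T]$. So $F$, and hence $\Psi$, increases by $\Omega(\epsilon\ln(1/\epsilon))$.
\end{proof}

\begin{lemma}[Stability]\label{lem:stab}
Let $q$ have full support, let $\beta>0$, and put $\eta=12k\sqrt{\rho(q)}/\beta$. If $\norm z_\infty\le1/(2\eta)$, then for every distribution $q'$,
\[
\inner{z,q-q'}-\beta\mathcal D(q',q)\le2\eta\sum_x\frac{g_xz_x^2}{b_x},
\]
where $g$ and $b$ are evaluated at $q$. Taking $z=0$ shows that $\Psi$ is concave.
\end{lemma}

\begin{proof}
Let $g',\rho',r'$ be the quantities belonging to $q'$. If $\rho'=0$, take $r'=r$.

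\emph{Step 1: curvature of $F$.} For $u\in(0,1]$ and $v\in[0,1]$,
\[
h(u)+h'(u)(v-u)-h(v)=\frac{v\ln(v/u)-v+u}k\ge\frac{(\sqrt v-\sqrt u)^2}k .
\]
For any $v\in[0,1]^D$, concavity of $\ln\det$ gives $F(v)\le F(r)+\sum_xb_x(h(v_x)-h(r_x))$. Since $\partial_xF(r)=b_xh'(r_x)$, we obtain
\begin{equation}\label{eq:F}
F(v)\le F(r)+\inner{\nabla F(r),v-r}-\frac1k\sum_xb_x(\sqrt{v_x}-\sqrt{r_x})^2 .
\end{equation}
We have $r_x\le1/2$, because $\sum_{y\ne x}g_y\ge\sum_{y\ne x}q(y)q(x)=g_x$. Hence $\partial_xF(r)=b_x\ln(1/r_x)/k\ge b_x\ln2/k$. Define
\[
\zeta_x=F(r)-\inner{\nabla F(r),r}+\partial_xF(r).
\]
Taking $v=0$ in \eqref{eq:F} gives $F(r)-\inner{\nabla F(r),r}\ge1+\sum_xb_xr_x/k$. The left side is at most $3$, so
\begin{equation}\label{eq:two}
\sum_xb_xr_x\le2k,\qquad\zeta_x\ge\frac{b_x\ln2}k .
\end{equation}

\emph{Step 2: curvature of $\Psi$.} Put
\[
A_1=\sum_xb_x\big(\sqrt{g'_x}-\sqrt{\rho'r_x}\big)^2,\quad
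A_2=\sum_xb_x\big(\sqrt{\rho'r_x}-\sqrt{g_x}\big)^2,\quad
A_3=\sum_xb_x\big(q'(x)-q(x)\big)^2 .
\]
Let $P(q)=\rho F(r)$. Its gradient with respect to $g$ is $\zeta$, and $P(q)=\inner{\zeta,g}$. Multiplying \eqref{eq:F} at $v=r'$ by $\rho'$ gives $P(q')\le\inner{\zeta,g'}-A_1/k$. Moreover
\[
g'_x-g_x=(1-2q(x))(q'(x)-q(x))-(q'(x)-q(x))^2 .
\]
With \eqref{eq:two}, this yields
\[
P(q')\le P(q)+\inner{\nabla P(q),q'-q}-(A_1+A_3\ln2)/k .
\]
The square root is concave and $P(q)\le3\rho$. So the summand $\sqrt P$ of $\Psi$ contributes at least $(A_1+A_3)/(6k\sqrt\rho)$ to $\mathcal D(q',q)$.

For the other summand, use the concavity of $\rho$ and the identity
\[
\sqrt{\rho'}=\sqrt\rho+\frac{\rho'-\rho}{2\sqrt\rho}-\frac{(\sqrt{\rho'}-\sqrt\rho)^2}{2\sqrt\rho}.
\]
By \eqref{eq:two}, $A_2\le2k(\sqrt{\rho'}-\sqrt\rho)^2$. So this summand contributes at least $A_2/(4k\sqrt\rho)$. Since $A_1+A_2\ge\frac12\sum_xb_x(\sqrt{g'_x}-\sqrt{g_x})^2$, we conclude that
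\begin{equation}\label{eq:curv}
\beta\mathcal D(q',q)\ge\frac1\eta\sum_xb_xE_x,\qquad E_x=\big(\sqrt{g'_x}-\sqrt{g_x}\big)^2+\big(q'(x)-q(x)\big)^2 .
\end{equation}

\emph{Step 3: one coordinate at a time.} Write $q(x)=\sin^2\phi$ and $q'(x)=\sin^2\phi'$ with $\phi,\phi'\in[0,\pi/2]$. Then $2\sqrt{g_x}=\sin2\phi$ and $E_x=\sin^2(\phi'-\phi)$. It follows that
\[
|q'(x)-q(x)|=|\sin(\phi'-\phi)\sin(\phi'+\phi)|\le2\sqrt{g_xE_x}+E_x .
\]
Since $|z_x|\le1/(2\eta)\le b_x/(2\eta)$,
\[
z_x(q(x)-q'(x))-\frac{b_xE_x}\eta\le2|z_x|\sqrt{g_xE_x}-\frac{b_xE_x}{2\eta}\le\frac{2\eta g_xz_x^2}{b_x}.
\]
Summing over $x$ and using \eqref{eq:curv} proves the lemma.
\end{proof}

It remains to prove Lemma~\ref{lem:var}. We fix a round, drop the index $t$, and write $N=N(r)$. The first step compares \eqref{eq:qp} with least squares on a part of the sampling distribution.

\begin{lemma}[Comparison with sub-designs]\label{lem:compare}
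Program \eqref{eq:qp} is feasible and $\sigma(x)\le d/\gamma$. If $\gamma\pi\le w\le p$ coordinatewise, then
\[
\norm x^2_{V(w)^{-1}}\ge\min\big\{\sigma(x),\ \kappa^2/\norm w_1\big\}.
\]
\end{lemma}

\begin{proof}
Let $a(y)=w(y)\,y^\top V(w)^{-1}x$. Then $\sum_ya(y)y=x$ and $\sum_ya(y)^2/p(y)\le\norm x^2_{V(w)^{-1}}$. Since $V(w)\succeq\gamma I$, we have $|a(y)|\le d\,p(y)/\gamma$. By the Cauchy--Schwarz inequality, $\norm a_1^2\le\norm w_1\norm x^2_{V(w)^{-1}}$. So if $\norm x^2_{V(w)^{-1}}\le\kappa^2/\norm w_1$, then $a$ is feasible and $\sigma(x)\le\norm x^2_{V(w)^{-1}}$. This proves the displayed inequality. The choice $w=\gamma\pi$ satisfies the condition and gives the first claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:var}]
For $\Lambda\ge1$, let $S_\Lambda=\{x:\norm x^2_{N^{-1}}\le\Lambda d\}$. We claim that
\begin{equation}\label{eq:claim}
\sum_{x\in S_\Lambda}g_x\sigma(x)\le d+\frac{8d\ln(1+12\lambda^2L\Lambda)}{\ln\lambda}.
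\end{equation}
The lemma follows by applying \eqref{eq:claim} twice. With $\Lambda=L^2$, the arms in $S_{L^2}$ contribute $O(Jd)$. Every other arm has $b_x\ge L$. Since $N\succeq I/T$, we have $S_T=D$, so $\sum_xg_x\sigma(x)\le O(dL)$ and the other arms contribute $O(d)$.

\emph{Step 1: a family of designs.} Let $v_0=d/(\lambda^2\rho)$ and $B=v_0(V(g)/4+\gamma I)$. For $v\ge v_0$, define
\[
\Phi(v)=\max\Big\{\ln\det(B+V(u))-\norm u_1\ :\ 0\le u(x)\le\tfrac v4\,g_x\one\{x\in S_\Lambda\}\text{ for all }x\Big\}.
\]
Let $u_v$ be a maximizer and $W_v=B+V(u_v)$. Scaling $u_v$ down keeps it feasible, so first-order optimality gives
\begin{equation}\label{eq:mass}
\norm{u_v}_1\le\tr(W_v^{-1}V(u_v))\le d .
\end{equation}
The function $\Phi$ is nondecreasing. When $v$ grows by $\epsilon$, we may add $\epsilon g_x/4$ to $u_v(x)$ for each $x\in S_\Lambda$ with $\norm x^2_{W_v^{-1}}>1$. Hence, wherever $\Phi$ is differentiable,
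\begin{equation}\label{eq:der}
\Phi'(v)\ge\frac14\sum_{x\in S_\Lambda}g_x\big(\norm x^2_{W_v^{-1}}-1\big)_+ .
\end{equation}

\emph{Step 2: large variances make $\Phi$ grow.} For $v_0\le v\le d/\gamma$, let
\[
w=\frac{u_v}v+\frac{v_0}{4v}\,g+\gamma\pi .
\]
Then $\gamma\pi\le w\le g/2+\gamma\pi\le p$ and $vV(w)\succeq W_v$. By \eqref{eq:mass}, $v\norm w_1\le3d$. Since $\kappa^2=4\lambda^2d$, Lemma~\ref{lem:compare} gives
\[
\norm x^2_{W_v^{-1}}\ge\min\{\sigma(x)/v,\ \lambda^2\}.
\]
Let $S'=\{x\in S_\Lambda:\sigma(x)\ge d/\rho\}$. For $x\in S'$, the interval $[\sigma(x)/\lambda^2,\sigma(x)/2]$ lies in $[v_0,d/\gamma]$. On this interval $\norm x^2_{W_v^{-1}}-1\ge\sigma(x)/(2v)$. A nondecreasing function grows by at least the integral of its derivative, and $\ln(\lambda^2/2)\ge\ln\lambda$. Integrating \eqref{eq:der} and using $\Phi(v_0)\ge\ln\det B$, we get
\begin{equation}\label{eq:int}
\frac{\ln\lambda}8\sum_{x\in S'}g_x\sigma(x)\le\sup_v\Phi(v)-\ln\det B\le\sup_v\,d\ln\Big(1+\frac{\tr(B^{-1}V(u_v))}d\Big).
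\end{equation}

\emph{Step 3: $\Phi$ cannot grow much.} The tangent to $h$ at $1/(K^2T)$ shows that $h(u)\le3Lu+1/(K^2T)$. Also $\sum_xxx^\top\preceq KdI\preceq K^2I$. Thus $N\preceq3LV(g)/\rho+2I/T$. Since $J\le T$ and $T\ge3$, we have $\beta_t\le dk(48+T)\le24dkT$, and so $\gamma\ge\rho/T$. Therefore
\[
N\preceq\frac{3LV(g)+2\gamma I}\rho\preceq\frac{12\lambda^2L}d\,B .
\]
The vector $u_v$ is supported on $S_\Lambda$, so \eqref{eq:mass} gives $\tr(B^{-1}V(u_v))\le12\lambda^2L\Lambda d$. We substitute this into \eqref{eq:int}. The arms in $S_\Lambda\setminus S'$ add at most $\sum_xg_x\,d/\rho=d$, which proves \eqref{eq:claim}.
\end{proof}

\subsection{Proof of the Lower Bounds}\label{sec:lower}

Auxiliary notation from the upper bound is not used in this subsection. We identify a function $f:[s]\to[s]$ with its graph, a subset of $[s]^2$ of size $s$. For $G\subseteq[s]^2$, the vector $\one_G\in\mathbb R^{s^2}$ is its indicator.

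The instance for Theorem~\ref{thm:trade} has arms at about $J$ scales. Corruption hides the signal of each scale from the smaller arms, and the larger arms are too expensive a source of information. The learner must therefore pay for each scale separately. As in lower bounds based on the decision-estimation coefficient \citep{FRSS22}, the adversary works with a mixture of environments that resembles a reference environment.

Hiding the signal requires moment bounds that survive conditioning on the learner's observations. The next lemma supplies them. Its pruning step is modeled on the notion of a spread family \citep{ALWZ21}.

\begin{lemma}[Pruning]\label{lem:prune}
Let $s$ be sufficiently large and $16\ln s\le H\le s/4$. There is a distribution $P$ on at most $e^H$ graphs with the following property. For every distribution $w$ with $\KL(w\|P)\le H/100$, there are subsets $G_f\subseteq f$ such that, for $f\sim w$ and every fixed graph $g$,
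\[
\E|G_f|\ge s/2,\qquad\E|G_f\cap g|\le200,\qquad\E|G_f\cap g|^4\le3000 .
\]
\end{lemma}

\begin{proof}
Consider families $\mathcal H$ of nonempty subsets of $[s]^2$ of size at most $4$. There are at most $2^{s^8}$ of them. Call $\mathcal H$ \emph{light} if $\sum_{S\in\mathcal H}s^{-|S|}\le s/200$. Let $Z_{\mathcal H}(f)\le s$ be the largest number of pairwise disjoint members of $\mathcal H$ contained in $f$.

A uniformly random graph contains a given set $S$ with probability at most $s^{-|S|}$. So for light $\mathcal H$ and $u=\lceil s/16\rceil$, it satisfies $Z_{\mathcal H}\ge u$ with probability at most $(s/200)^u/u!\le e^{-s/16}$.

Let $P$ be the empirical distribution of $\lfloor e^H\rfloor$ independent uniform graphs. By Hoeffding's inequality, $P$ overestimates the probability of a fixed event by more than $e^{-H/4}$ with probability at most $\exp(-e^{H/2})\le e^{-s^8}$. By a union bound, we can fix $P$ so that $P(Z_{\mathcal H}\ge s/16)\le2e^{-H/4}$ for all light $\mathcal H$. The data processing inequality gives $w(E)\ln(1/P(E))\le\KL(w\|P)+\ln2$ for every event $E$. For large $s$, it follows that $w(Z_{\mathcal H}\ge s/16)\le1/16$. Hence
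\begin{equation}\label{eq:light}
\E_wZ_{\mathcal H}\le s/8\qquad\text{for every light }\mathcal H .
\end{equation}

Now start from $G_f=f$. While there is a set $S$ with $1\le|S|\le4$ and $w(S\subseteq G_f)>200s^{-|S|}$, delete $S$ from every $G_f$ that contains it. No set is used twice, so the process ends. Let $\mathcal H$ be the family of sets used, and let $n_f$ be the number of deletions from $f$. Then
\[
200\sum_{S\in\mathcal H}s^{-|S|}\le\E_wn_f\le s,
\]
so $\mathcal H$ is light. Since $n_f\le Z_{\mathcal H}(f)$, \eqref{eq:light} gives $\E|G_f|\ge s-4\cdot s/8=s/2$.

At termination, the $i$-th factorial moment of $|G_f\cap g|$ is at most $s^i\cdot200s^{-i}=200$ for $1\le i\le4$. The fourth moment is therefore at most $(1+7+6+1)\cdot200=3000$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:trade}]
Take $T$ large and set
\begin{gather*}
s=\lceil\ln T\rceil,\quad n=\lfloor\sqrt s\rfloor,\quad\tau=\lfloor T/n\rfloor,\quad H_0=16\ln s,\quad\eta=s\sqrt{H_0/\tau},\\
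\Lambda=48\lambda,\quad A=\lceil\Lambda^2\rceil,\quad B=s^4 .
\end{gather*}
Let $a_j=A^{j-1}$, and let $m$ be the largest integer with $a_m^3\le n$. Then $m=1+\lfloor\ln n/(3\ln A)\rfloor=\Omega(J)$. For $j\in[m]$, let $P_j$ be given by Lemma~\ref{lem:prune} with $H=H_j:=H_0a_j^3$.

\emph{Step 1: the arms.} A \emph{digit} is either the zero vector, of weight $0$, or a vector $a_j\one_f$ with $f$ in the support of $P_j$. The latter has \emph{level} $j$ and weight $a_j^3$. We write $\wt(v)$ for the weight of a digit $v$. An arm is a sequence $\omega=(v_1,\dots,v_n)$ of digits with total weight at most $2nm$. Hence
\begin{equation}\label{eq:K}
\ln K\le n\ln(m+1)+2nmH_0\le3nmH_0 .
\end{equation}
Define
\begin{gather*}
z(\omega)=\sum_{l=1}^nB^{-l}v_l,\qquad y_i^\circ(\omega)=\sum_{l\ge i}B^{i-l}v_l,\\
\varphi_i(\omega)=\wt(v_i)/8+s^2\big(B^{2i}\norm{z(\omega)}_2^2-\norm{y_i^\circ(\omega)}_2^2\big).
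\end{gather*}
The feature vector of $\omega$ is $(z(\omega),1,\varphi_1(\omega),\dots,\varphi_n(\omega))$. These vectors are distinct because digits have integer entries in $[0,B)$. We work in their span, which has dimension $d\le2s^2$.

We draw a secret arm $\omega^*=(v_1^*,\dots,v_n^*)$ one digit at a time. Call $i$ \emph{active} if the earlier digits have total weight at most $nm$. If $i$ is active, then for each $j$, with probability $1/(4a_j^3)$, we take $v_i^*=a_j\one_f$ with $f\sim P_j$. With the remaining probability, which is at least $1/2$, we take $v_i^*=0$. If $i$ is inactive, $v_i^*=0$. The total weight is at most $nm+n$, so $\omega^*$ is an arm. Each digit has expected weight at most $m/4$, so by Markov's inequality each $i$ is active with probability at least $3/4$.

\emph{Step 2: the environment.} There are $n$ phases of $\tau$ rounds, and observations take the values $\pm1$. In inactive phases and in leftover rounds, $\ell_t=0$. Fix an active phase $i$. For an arm $\omega$, write
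\[
y=B^i\Big(z(\omega)-\sum_{l<i}B^{-l}v_l^*\Big),\qquad y^\circ=y_i^\circ(\omega).
\]
Call $\omega$ \emph{aligned} if $y=y^\circ$. The secret arm is aligned. For any other kind of arm, $y-y^\circ$ is $B$ times a nonzero integer vector, while $\norm{y^\circ}_2\le2a_m\sqrt s$. Thus $\norm y_2^2-\norm{y^\circ}_2^2\ge\norm y_2^2/2$ for non-aligned arms. The \emph{base loss}
\[
u(\omega)=\eta\Big(\wt(v_i)/8+s^2\big(\norm y_2^2-\norm{y^\circ}_2^2\big)\Big)
\]
is therefore nonnegative. It equals $\eta\varphi_i(\omega)$ plus an affine function of $z(\omega)$, so it is linear in the features. If $v_i^*=0$, we set $\ell_t=u$ throughout the phase.

Suppose instead that $v_i^*=a_j\one_f$. Let $w_t$ be the posterior of $f$ given the level $j$ and the earlier observations of the phase, starting from $P_j$. The adversary \emph{stops} at the first round with $\KL(w_t\|P_j)>H_j/100$, and uses $\ell_t=0$ for the rest of the phase. Before stopping, it takes the sets $G_f$ that Lemma~\ref{lem:prune} provides for $w_t$, and puts $\xi_f=\one_{G_f}-\E_{f'\sim w_t}\one_{G_{f'}}$. It then plays
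\[
\ell_t(\omega)=u(\omega)-\frac{\eta a_j^2}sS_f(\omega),
\]
where $S_f(\omega)=\inner{\xi_f,y}$ for non-aligned arms, and
\[
S_f(\omega)=\big(\inner{\one_{G_f},v_i}-a_j/\Lambda\big)_+-\E_{f'\sim w_t}\big(\inner{\one_{G_{f'}},v_i}-a_j/\Lambda\big)_+
\]
for aligned arms. All these losses have magnitude at most $\eta s^{O(n)}=T^{-1/2+o(1)}$, so they lie in $[-1/2,1/2]$. For each fixed $\omega^*$, this defines a valid adaptive environment.

We will bound the average over $\omega^*$ of $R(T,\omega^*)-\lambda\sqrt d\,M$ from below, one phase at a time. Inactive phases contribute zero. For an active phase $i$, condition on the earlier digits and the earlier history. This leaves the law of $v_i^*$ as described in Step 1.

\emph{Step 3: the value of a round before stopping.} Suppose the level is $j$. We compare $\ell_t$ with the linear function $u-(\eta a_j^2/s)\inner{\xi_f,y}$. The two agree on non-aligned arms. On aligned arms,
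\[
|S_f(\omega)-\inner{\xi_f,v_i}|\le\frac{a_j}\Lambda,\qquad|\inner{\xi_f,y-v_i}|\le\frac{2sa_m}{B-1}\le\frac1\Lambda .
\]
The first bound holds because $b-(b-a_j/\Lambda)_+\in[0,a_j/\Lambda]$ for $b\ge0$, and the second uses $\Lambda\le48s$. Thus $\varepsilon_t\le2\eta a_j^3/(s\Lambda)$, and so $\lambda\sqrt d\,\varepsilon_t\le\eta a_j^3/16$.

For every fixed arm, $S_f(\omega)$ has mean zero under $w_t$. Given the history, $x_t$ is independent of $f$. So the learner's expected loss is that of $u(x_t)$, which is nonnegative. For the secret arm, whose $i$-th digit is $a_j\one_f$, Lemma~\ref{lem:prune} gives
\[
\E_{f\sim w_t}S_f(\omega^*)\ge a_j(s/2-1-200)\ge a_js/4 .
\]
Its expected loss is therefore at most $\eta a_j^3(1/8-1/4)$. Altogether, each round before stopping contributes at least $\eta a_j^3/16$ in expectation.

\emph{Step 4: the cost of forcing a stop.} A $\pm1$ observation is determined in law by its mean, and $S_f$ has posterior mean zero. So, up to the stopping time, the learner's history at level $j$ has the same law as when $v_i^*=0$. Let $\E_0$ denote expectation in the latter case. The posteriors and stopping times of all levels are functions of the history, so we can study them together under $\E_0$. Let $e_j$ be the probability that level $j$ stops within the phase, and let $U=\E_0\sum_tu(x_t)$, where the sum runs over the phase.

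If arm $\omega$ is pulled before level $j$ stops, the expected increase of $\KL(w_t\|P_j)$ equals the conditional mutual information $I_j$ between $f$ and the observation. We set $I_j=0$ after stopping. Bounding KL divergence by $\chi^2$ divergence and using $|u|\le1/2$,
\[
I_j\le\frac{2\eta^2a_j^4}{s^2}\,\E_{f\sim w_t}S_f(\omega)^2 .
\]
We claim that, for an absolute constant $c_2$,
\begin{equation}\label{eq:info}
\sum_{j=1}^m\frac{I_j}{H_j}\le\frac{c_2\,\eta\,u(\omega)}{s^2H_0}=\frac{c_2\,u(\omega)}{\eta\tau}.
\end{equation}
There are three cases.
\begin{itemize}
\item If $\omega$ is aligned and $v_i=0$, then $S_f(\omega)=0$.
\item Suppose $\omega$ is aligned and $v_i=a_l\one_g$, so that $u(\omega)=\eta a_l^3/8$. Let $X=|G_f\cap g|$. Since $(b-b')_+^2\le\min\{b^2,b^4/b'^2\}$ for $b\ge0$ and $b'>0$, and $\E X^2\le\E X^4\le3000$,
\[
\E S_f(\omega)^2\le\E(a_lX-a_j/\Lambda)_+^2\le3000\,a_l^2\min\{1,\Lambda^2a_l^2/a_j^2\}.
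\]
Because $A\ge\Lambda^2$, summing two geometric series gives
\[
\sum_j\frac{I_j}{H_j}\le\frac{6000\,\eta^2a_l^3}{s^2H_0}\sum_j\min\Big\{\frac{a_j}{a_l},\frac{\Lambda^2a_l}{a_j}\Big\}\le\frac{24000\,\eta^2a_l^3}{s^2H_0}.
\]
\item If $\omega$ is not aligned, then $S_f(\omega)^2\le4s\norm y_2^2$. Since $\sum_ja_j\le2s$, the sum in \eqref{eq:info} is at most $16\eta^2\norm y_2^2/H_0$. In this case $u(\omega)\ge\eta s^2\norm y_2^2/2$.
\end{itemize}
This proves \eqref{eq:info}. Each divergence starts at zero and exceeds $H_j/100$ upon stopping. Summing \eqref{eq:info} over the phase and applying Markov's inequality, we get
\[
\sum_{j=1}^me_j\le\frac{100c_2U}{\eta\tau}.
\]

\emph{Step 5: summing up.} When $v_i^*=0$, the losses are linear and $u(\omega^*)=0$, so the phase contributes $U$. With Step 3, an active phase contributes at least
\[
\frac U2+\sum_{j=1}^m\frac1{4a_j^3}\cdot\frac{\eta a_j^3}{16}\,\tau(1-e_j)\ \ge\ \eta\tau\sum_{j=1}^m\Big(\frac{e_j}{200c_2}+\frac{1-e_j}{64}\Big)=\Omega(m\eta\tau).
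\]
The expected number of active phases is at least $3n/4$. So for some $\omega^*$,
\[
R(T,\omega^*)-\lambda\sqrt d\,M\ge\Omega(nm\eta\tau)=\Omega\Big(\sqrt{m\cdot s^2\cdot T\cdot nmH_0}\Big).
\]
The theorem follows from $m=\Omega(J)$, $d\le2s^2$ and \eqref{eq:K}.
\end{proof}

The last proof is the argument of \citet{LSW20}, applied to the nearly orthogonal vectors of \citet{DeVore07}.

\begin{proof}[Proof of Theorem~\ref{thm:sqrtd}]
Take the unit vectors $x_f=\one_f/\sqrt s$, where $f$ ranges over the $s^6$ polynomials of degree at most $5$ over $\mathbb F_s$. Distinct polynomials agree on at most $5$ points, so distinct arms have inner product in $[0,5/s]$. Let $\delta=\frac12\sqrt{K/T}$.

Environment $f$ has $\theta=-\delta x_f$ and observations in $\{\pm1\}$. Its corruption sets the mean loss of every arm other than $x_f$ to zero, so $M\le5\delta T/s$. Let $N_f$ count the pulls of $x_f$, and let $\E_0$ refer to the environment in which all means are zero. The KL divergence from that environment to environment $f$ is $-\frac12\ln(1-\delta^2)\,\E_0N_f\le\delta^2\E_0N_f$. By the inequalities of Pinsker and Jensen,
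\[
\frac1K\sum_f\E_fN_f\le\frac TK+T\delta\sqrt{\frac T{2K}}\le\frac T2 .
\]
Hence some $f$ has $R(T)\ge\delta T/2=\sqrt{KT}/4\ge sM/10\ge\sqrt d\,M/10$.
\end{proof}

\section{Conclusion}

We gave an FTRL algorithm for linear bandits that keeps the BoTW guarantees under an unknown amount of nonlinear corruption. It combines a loss estimate with uniformly small bias and a regularizer that adapts its curvature to the geometry of the arms. In the adversarial setting, its trade-off between the leading term and the coefficient of the corruption is optimal up to absolute constants, in the worst case over arm sets.

Our lower bound uses an adaptive adversary and a dimension that grows with $T$. We do not know whether the factor $J$ is needed against oblivious adversaries, in a fixed dimension, or in the stochastic bound. It would also be interesting to combine our robustness guarantee with the instance-dependent constant of \citet{ZT26}.

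\end{document}
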